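# A Random Seed Squares the Effective Sample Size: Worst-Case Limits of Redistributing Data to a Known Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a transformation learned from $n$ independent samples of an unknown atomless source can make fresh samples follow a known continuous target. For scalar data we use the expected Cramér–von Mises error, in the worst case over all sources. Redistributor, with one bin per sample, achieves $(1+o(1))/(6n)$, and no deterministic procedure goes below $1/(6(n+2))$. We show that a random seed, drawn once during fitting, lowers the error to at most $1/(3(n+1)(n+2))$. This is asymptotically optimal, including the constant. If input and output must have a Spearman-type correlation of at least $r\in[0,\frac{n-1}{n+2}]$, the optimal error is
$$(1+o(1))\Big(\frac{\Xi(r)}{6n}+\frac1{3n^2}\Big),$$
where $\Xi(r)$ is the least Chatterjee correlation compatible with Spearman correlation $r$. For data in $[0,1]^d$, $d\ge3$, and a target with bounded density, the seed improves the optimal worst-case Wasserstein-1 rate from $n^{-1/d}$ to $n^{-2/d}$. For $d\ge5$ the faster rate is attained at asymptotically optimal quadratic transport cost.

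**Keywords** Quantile transform · Histogram matching · Minimax lower bounds · Hashing · Rank correlation

## I. Introduction

A transformation fitted to $n$ samples of an atomless source can imitate a known target as closely as about $n^2/2$ samples drawn from the target itself. The classical way to fit such a transformation is to estimate the cumulative distribution function (CDF) of the source $S$ and compose it with the quantile function of the target $T$. Harar, Elbrächter, Dörfler and Johnson [1] develop this idea into Redistributor. They prove that, for a continuously differentiable target quantile function, its pointwise error is asymptotically normal at the rate $n^{-1/2}$.

A CDF cannot be estimated at a faster rate, so this might seem to leave no room for improvement. However, the aim is a map $R$ with $R(S)=T$ in distribution, and the increasing solution is only one of many. We ask how well this aim can be met by an arbitrary learned map. Since preservation of content is a main attraction of Redistributor, we also ask how much of it an improvement must give up.

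## II. Related Work

For increasing maps, our problem is that of estimating a continuous CDF under Cramér–von Mises loss. Aggarwal [2] found the best rank-based estimator. Yu and Chow [3] and Yu [4] proved such estimators minimax by showing that any non-randomized estimator is nearly rank-based on some continuous source. Our deterministic baseline adapts their argument, using Ramsey's theorem in the manner of [5].

Pairwise independent hashing [6] is known to make a source with small collision probability nearly uniform [7]. Closest to our algorithm, Cotter, Narasimhan and Gupta [8] hash the cells of a partition to turn a stochastic classifier into a deterministic one. Their error depends on the squared masses of the cells. We use the same device, but we must learn the partition without any bound on the concentration of the source. For finitely many atomless sources and actions, randomization can always be eliminated [9]. Over all atomless sources, we find that it changes the minimax rate.

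Chatterjee's correlation [10], [11] measures the strength of functional dependence. Ansari and Rockel [12] found its least value at a given Spearman correlation, together with the extremal copulas. The function $\Xi$ and the family $h_b$ below are theirs. We show that this curve is the exact answer to a minimax problem.

In several dimensions, Hütter and Rigollet [13] study minimax estimation of optimal transport maps. Balakrishnan [14] allows any map with the right output distribution. For a known source and an unknown target, he shows that this freedom does not improve the rate under stability assumptions. We treat the opposite direction, in which the source is unknown. Our multi-dimensional construction uses the rounding kernel of Nietert and Goldfeld [15], who study maps that draw new randomness at every call.

## III. Our Contribution

Our main result, Proposition VI.10, gives the minimax error for scalar data and a known continuous target, with sharp asymptotic constants, uniformly over the required fidelity $0\le r\le\frac{n-1}{n+2}$. The upper bound chooses the hashing resolution from the closest pair of samples. The lower bound applies to every Borel procedure and rests on sources made of clusters with widely separated widths. To our knowledge both bounds are new.

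Proposition VI.4 shows that the improvement needs both a non-discrete seed and a departure from increasing maps. Proposition VI.12 establishes the same squaring of the sample size in dimension $d\ge3$ for targets with bounded density on the unit cube. There, in contrast to the scalar case, the rate can be improved with a vanishing loss of fidelity.

## IV. Description of the Method

A *source* is an atomless distribution $\mu$ on $\mathbb R$, with CDF $F$. Let $X_1,\dots,X_n,X,X'$ be independent and identically distributed (iid) with law $\mu$. The first $n$ are used for fitting, and $X,X'$ are fresh inputs.

It suffices to consider the uniform target on $[0,1]$. Indeed, if $F_T$ is continuous and $f=F_T\circ R$, then
$$\int\big(\mu(R\le y)-F_T(y)\big)^2\,dF_T(y)=\int_0^1\big(\mu(f\le t)-t\big)^2\,dt=:e(f).$$
This holds because the events $R\le F_T^{-1}(t)$ and $f\le t$ agree for all but countably many $t$. Conversely, our constructions produce maps $f$ with values in $(0,1)$ almost surely, and one can take $R=F_T^{-1}\circ f$. For $[0,1]$-valued maps we have
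$$|e(f)-e(f')|\le2\int_0^1|\mu(f\le t)-\mu(f'\le t)|\,dt\le 2\int|f-f'|\,d\mu. \tag{1}$$

**Definition IV.1.** A *procedure* $A$ consists of a random seed $\omega$, independent of the data and with a fixed law, and a jointly Borel function
$$\hat R(x)=A(X_1,\dots,X_n,\omega,x)\in[0,1].$$
It is *deterministic* if it ignores $\omega$. Its *error* and *fidelity* are
$$\mathcal E(A,\mu)=\mathbb E\,e(\hat R),\qquad \rho(A,\mu)=12\,\mathbb E\big[(F(X)-\tfrac12)\hat R(X)\big].$$
We write $\mathcal E_n=\inf_A\sup_\mu\mathcal E(A,\mu)$. The same infimum over procedures with $\rho(A,\mu)\ge r$ for all $\mu$ is denoted by $\mathcal E_n(r)$.

The seed is drawn only once. After fitting, $\hat R$ is an ordinary function, so equal inputs give equal outputs. When $\hat R(X)$ is uniformly distributed, the fidelity is Spearman's correlation of $X$ and $\hat R(X)$. The empirical distribution of $m$ iid uniform variables has expected error $1/(6m)$, so we call $1/(6\mathcal E)$ the *effective sample size*.

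The idea is to cut the line into cells and give each cell a random output value. The resulting noise is governed by the probability that two fresh inputs share a cell. We choose the cells so that this happens only if those two inputs are the closest pair among all $n+2$ points.

To retain fidelity, we let the law of the output depend on the rank
$$K(x)=\#\{i:X_i<x\}.$$
For $b\ge0$ and $u,t\in[0,1]$, put
$$h_b(u,t)=\min\{1,\max\{0,q_b(t)-bu\}\},$$
where $q_b(t)\in[0,1+b]$ is determined by $\int_0^1h_b(u,t)\,du=t$. Each $h_b(u,\cdot)$ is a continuous CDF on $[0,1]$, and $h_0(u,t)=t$. Inputs of rank $k\in\{0,\dots,n\}$ will receive outputs with CDF
$$\Gamma_k(t)=(n+1)\int_{k/(n+1)}^{(k+1)/(n+1)}h_b(u,t)\,du.$$
The average of the $n+1$ values $\Gamma_k(t)$ is $t$.

## V. Algorithms

### A. Choosing the Resolution from Data

**Algorithm 1: Seeded redistribution**

*Fitting.* The input is $X_1,\dots,X_n$ and a parameter $b\ge0$.

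1. Sort the samples and record their smallest gap.
2. Draw $\omega=(\omega_0,\omega_1,\omega_2)$ uniformly from $[0,1)^3$.

*Transforming an input $x$.*

1. Let $\Delta(x)$ be the smallest distance between two of $X_1,\dots,X_n,x$.
2. Let $\ell(x)$ be the least integer with $2^{-\ell(x)}\le\Delta(x)$.
3. Form the label $c(x)=(\ell(x),\lfloor2^{\ell(x)}x\rfloor)\in\mathbb Z^2$.
4. Compute $H(x)=\omega_0+\langle(\omega_1,\omega_2),c(x)\rangle\bmod1$.
5. Return $\hat R(x)=\Gamma_{K(x)}^{-1}(H(x))$.

On the null event $\Delta(x)=0$ we use the label $0$.

Given the data, $H(x)$ and $H(x')$ are independent and uniform whenever $c(x)\ne c(x')$. Indeed, their difference modulo $1$ is uniform and depends only on $(\omega_1,\omega_2)$, while $H(x)$ is uniform given $(\omega_1,\omega_2)$.

### B. Keeping the Transformation Invertible

Any procedure can be made injective at arbitrarily small cost. Divide $[0,1]$ into intervals of length $\varepsilon$ and fix an increasing bijection $\sigma:\mathbb R\to(0,1)$. Replace $\hat R(x)$ by the left endpoint of its interval plus $\varepsilon\sigma(x)$. The new output determines $x$. The error changes by at most $2\varepsilon$, by (1), and the fidelity by at most $6\varepsilon$.

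### C. Time & Space Complexity

In exact real arithmetic with floors and logarithms, fitting takes $O(n\log n)$ time and $O(n)$ space. Transforming an input takes one binary search and one evaluation of $\Gamma_k^{-1}$, which is the identity for $b=0$.

## VI. Mathematical Considerations

Our goal is a statement of the form
$$\mathcal E_n(r)\sim\frac{\Xi(r)}{6n}+\frac1{3n^2},$$
which is made precise in Proposition VI.10. We begin with the function $\Xi$.

Let $\mathcal H$ be the set of Borel functions $h:[0,1]^2\to[0,1]$ with $\int_0^1h(u,t)\,du=t$ for all $t$. Define
$$\xi(h)=6\iint(h(u,t)-t)^2\,du\,dt,\qquad \varrho(h)=12\iint(\tfrac12-u)\,h(u,t)\,du\,dt.$$
If $h$ is the conditional CDF of a copula, these are its Chatterjee and Spearman correlations.

**Theorem VI.1** ([12], Theorem 1 and Propositions 1 and 5). *We have*
$$(\varrho(h_b),\xi(h_b))=\begin{cases}\big(b-\frac{3b^2}{10},\ \frac{b^2}2-\frac{b^3}5\big),&0\le b\le1,\\[3pt] \big(1-\frac1{2b^2}+\frac1{5b^3},\ 1-\frac1b+\frac3{10b^2}\big),&b\ge1.\end{cases}$$

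Thus $b\mapsto\varrho(h_b)$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$, and we define $\Xi(\varrho(h_b))=\xi(h_b)$. The formulas show that $\Xi(r)/r^2$ extends to a positive continuous function on $[0,1]$, with value $\frac12$ at $0$. Consequently,
$$\Xi(r')/\Xi(r)\to1\quad\text{as }r'/r\to1,\text{ uniformly in }r,r'\in(0,1). \tag{2}$$

We need the extremal property from [12] without assuming monotonicity in $t$, so we include its short proof.

**Lemma VI.2.** *Let $r\in[0,1)$. Every $h\in\mathcal H$ with $\varrho(h)\ge r$ has $\xi(h)\ge\Xi(r)$. Moreover, $r^2/2\le\Xi(r)\le r^2$.*

*Proof.* Choose $b$ with $\varrho(h_b)=r$. The number $h_b(u,t)$ is the point of $[0,1]$ nearest to $q_b(t)-bu$. Hence $h_b$ minimizes $6\iint(h-q_b(t)+bu)^2$. On $\mathcal H$ this functional equals $\xi(h)-b\varrho(h)$ plus a constant, which proves the first claim.

The function $(1-r)t+r\mathbb 1_{u\le t}$ has $\varrho=r$ and $\xi=r^2$, so $\Xi(r)\le r^2$. Finally, $\varrho(h)=12\iint(\frac12-u)(h-t)$, and the Cauchy–Schwarz inequality gives $\varrho(h)^2\le2\xi(h)$. ∎

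We also use the standard covariance formula for Dirichlet vectors. If $\theta$ is Dirichlet with parameter sum $\alpha$ and $g=\sum_i\theta_ia_i$ for constants $a_i$, then
$$\operatorname{Var}g=\frac1{\alpha+1}\sum_i\mathbb E[\theta_i]\,(a_i-\mathbb Eg)^2=\frac1\alpha\,\mathbb E\sum_i\theta_i(a_i-g)^2. \tag{3}$$
For every source, the spacings $D_k=\mu(K=k)$, $0\le k\le n$, are Dirichlet$(1,\dots,1)$. They are independent of the permutation $\pi$ that sorts $X_1,\dots,X_n$.

### A. Deterministic and Increasing Transformations

The following is a version of the rank reduction in [3].

**Lemma VI.3.** *Given finitely many deterministic procedures and $\eta>0$, there is a source, uniform on finitely many intervals, on which each of them satisfies*
$$\mathbb E\,|\hat R(X)-v(\pi,K(X))|\le2\eta$$
*for some $[0,1]$-valued function $v$.*

*Proof.* Put $m=n+1$. Let $\chi(x_1,\dots,x_n,x)$ list the outputs of the procedures, rounded down to multiples of $\eta$. It takes values in a finite set $\mathcal C$. Choose $N_0\ge m$ with $\binom m2/N_0\le\eta/2$. By Ramsey's theorem there is $N_1$ such that every coloring of the $m$-subsets of an $N_1$-set with $|\mathcal C|^{m!}$ colors has a homogeneous subset of size $N_0$.

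Almost every point of $(0,1)^m$ is a Lebesgue density point of its own level set of $\chi$. We can therefore choose $N_1$ distinct points of $(0,1)$ such that every $m$-tuple of distinct ones has this property. Color each $m$-subset by the values of $\chi$ on its $m!$ arrangements, and keep a homogeneous subset of size $N_0$. On tuples of distinct points from this subset, $\chi$ depends only on their order.

Let $\mu$ be uniform on the $\delta$-neighborhoods of these $N_0$ points. With probability at least $1-\eta/2$, the variables $X_1,\dots,X_n,X$ fall into different neighborhoods. For small $\delta$ they then have the same order as the centers. With conditional probability at least $1-\eta/2$, they also have the same value of $\chi$. Their order is determined by $(\pi,K(X))$, and rounding costs at most $\eta$. ∎

**Proposition VI.4.** *For every $n\ge1$, the minimax error equals $1/(6(n+2))$ in each of the following classes:*

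1. *deterministic procedures;*
2. *procedures whose seed takes countably many values;*
3. *procedures with an arbitrary seed for which $\hat R$ is always nondecreasing.*

*Redistributor with $n$ bins has worst-case error $(1+o(1))/(6n)$.*

*Proof.* First consider a rule $v(\pi,K(x))$. Given $\pi$, its output CDF at $t$ is a sum $\Sigma_j$ of $j=j(\pi,t)$ spacings. Since $\mathbb E\Sigma_j=\frac j{n+1}$ and $\mathbb E\Sigma_j^2=\frac{j(j+1)}{(n+1)(n+2)}$,
$$\mathbb E(\Sigma_j-t)^2=t^2+\frac2{n+1}\sum_{i=1}^j\Big(\frac i{n+2}-t\Big).$$
This is smallest when the sum contains exactly the indices with $i/(n+2)\le t$. Integrating over $t$ gives the lower bound
$$\frac13-\frac1{n+1}\sum_{i=1}^{n+1}\Big(1-\frac i{n+2}\Big)^2=\frac1{6(n+2)}.$$
Aggarwal's rule $(K(x)+1)/(n+2)$ attains this value for every source and belongs to all three classes.

For the first two classes, apply Lemma VI.3 to finitely many seed values of total probability at least $1-\eta$. By (1), the error on the resulting source is at least $\frac{1-\eta}{6(n+2)}-4\eta$. Now let $\eta\to0$.

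For the third class, note that a nondecreasing $f$ satisfies
$$e(f)=\int(f-F)^2\,d\mu. \tag{4}$$
Indeed, both sides equal $2\iint|\mathbb 1_{f(F^{-1}(u))\le t}-\mathbb 1_{u\le t}|\,|u-t|\,du\,dt$, evaluated in the two possible orders. By (4) and Jensen's inequality, averaging $\hat R$ over the seed gives a deterministic procedure with no larger error.

Finally, the interpolated CDF of [1] and Aggarwal's rule both lie in $[\frac K{n+1},\frac{K+1}{n+1}]$. By (4), the square roots of their errors differ by at most $1/(n+1)$. ∎

### B. Accuracy of the Seeded Transformation

**Lemma VI.5.** *For every source, $\mathbb P(c(X)=c(X'))\le\binom{n+2}2^{-1}$.*

*Proof.* Almost surely the $n+2$ points are distinct. If $c(X)=c(X')$, then $X$ and $X'$ have the same level $\ell$ and lie in the same dyadic interval. Hence
$$|X-X'|<2^{-\ell}\le\min\{\Delta(X),\Delta(X')\}.$$
Every pair other than $\{X,X'\}$ occurs in the minimum defining $\Delta(X)$ or $\Delta(X')$. So $\{X,X'\}$ is strictly closer than every other pair. At most one pair has this property, and the points are exchangeable. ∎

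**Lemma VI.6.** *Let $s=\varrho(h_b)$. For every source, Algorithm 1 makes $\hat R(X)$ uniformly distributed and satisfies*
$$\mathcal E\le\frac{\Xi(s)}{6(n+2)}+\frac{1+12s}{3(n+1)(n+2)},\qquad \rho\ge s\,\frac{n-1/2}{n+2}.$$

*Proof.* Write $K=K(X)$ and $K'=K(X')$. The rank $K$ is uniform on $\{0,\dots,n\}$. Given the samples and $X$, the output has CDF $\Gamma_K$. This proves uniformity.

The error is the integral over $t$ of
$$\mathbb E\big[(\mathbb 1_{\hat R(X)\le t}-t)(\mathbb 1_{\hat R(X')\le t}-t)\big].$$
Equal labels imply $K=K'$, because no sample lies between the two points of a closest pair. Averaging over the seed first, the expectation therefore becomes
$$\mathbb E\Big(\sum_kD_k\Gamma_k(t)-t\Big)^2+\mathbb E\big[\mathbb 1_{c(X)=c(X')}\,\Gamma_K(t)(1-\Gamma_K(t))\big].$$
By (3), the first term is $\frac1{(n+1)(n+2)}\sum_k(\Gamma_k(t)-t)^2$. By Jensen's inequality its integral is at most $\xi(h_b)/(6(n+2))$.

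For the second term, $h_b(\cdot,t)$ is $b$-Lipschitz with mean $t$. Together with Theorem VI.1 this gives $|\Gamma_k(t)-t|\le\min\{b,1\}\le2s$. Hence $\int_0^1\Gamma_k(1-\Gamma_k)\,dt\le\frac16+2s$, and Lemma VI.5 yields the error bound.

For the fidelity, let $\bar u$ be the midpoint of the interval $[\frac k{n+1},\frac{k+1}{n+1})$ containing $u$. On this interval,
$$\mathbb E[F(X)\mid K=k]-\tfrac12=\frac{k+1}{n+2}-\frac12=\frac{n+1}{n+2}\big(\bar u-\tfrac12\big).$$
Since the conditional mean of the output is $\int_0^1(1-\Gamma_K)\,dt$, we obtain
$$\rho=\frac{n+1}{n+2}\cdot12\iint(\tfrac12-\bar u)(h_b-t)\,du\,dt.$$
We have $\|u-\bar u\|_2=1/(\sqrt{12}(n+1))$, and Lemma VI.2 gives $\|h_b-t\|_2\le s/\sqrt6$. By the Cauchy–Schwarz inequality, $\rho\ge\frac{n+1}{n+2}\big(s-\frac{\sqrt2\,s}{n+1}\big)$, which implies the claim. ∎

### C. A Lower Bound for All Procedures

Fix a procedure $A$ and positive integers $M,N$. We construct a random source from $N$ narrow clusters. A single sample from a cluster will carry no information about its width.

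Divide $[0,1)$ into the bins $B_i=[\frac{i-1}M,\frac iM)$. Let $\theta$ be Dirichlet$(1,\dots,1)$ with $M$ entries, and let $\mu_\theta$ spread the mass $\theta_i$ uniformly over $B_i$. For $z\in B_i$, let $z\oplus y$ be the point of $B_i$ congruent to $z+y$ modulo $1/M$. The map $z\mapsto z\oplus y$ preserves $\mu_\theta$.

Given $\theta$, draw $Z_1,\dots,Z_N$ iid from $\mu_\theta$. For fixed widths $\delta_1,\dots,\delta_N>0$, let $\kappa_j$ be the law of $Z_j\oplus\delta_jV$ given $Z_j$, where $V$ is an independent uniform variable on $[0,1]$. Our source is
$$\mu=\frac1N\sum_{j=1}^N\kappa_j.$$
It has a piecewise constant density. We realize the samples as $X_i=Z_{J_i}\oplus\delta_{J_i}V_i$, with independent uniform indices $J_i\in\{1,\dots,N\}$ and independent copies $V_i$ of $V$. In this subsection, expectations include the randomness of the source.

Let $\tau$ be the largest index occurring at least twice in $J=(J_1,\dots,J_n)$, with $\tau=0$ if there is none. Call $j$ *seen* if it occurs in $J$. Call it *hidden* if it is unseen and $j>\tau$.

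**Lemma VI.7.** *For every $\eta>0$, the widths can be chosen so that, for all $j$,*
$$\mathbb E\big[\mathbb 1_{j\text{ hidden}}\,|\hat R(Z_j\oplus\delta_jV)-\hat R(Z_j)|\big]\le\eta. \tag{5}$$

*Proof.* Condition on a value of $J$ for which $j$ is hidden. Every index larger than $j$ occurs at most once, and $j$ does not occur. If $J_i$ occurs exactly once, then given $\theta$ the sample $X_i$ has law $\mu_\theta$ and is independent of the other samples and of $Z_j$. This holds whatever the value of $\delta_{J_i}$.

Consequently, the conditional law of $(\theta,X_1,\dots,X_n,\omega,Z_j)$ depends only on $\delta_1,\dots,\delta_{j-1}$. Under this law, given $\theta$, the point $Z_j$ is independent of $\hat R$ and has density at most $M$.

For every bounded Borel $f$, continuity of translations in $L^1$ gives $\int_0^1|f(z\oplus y)-f(z)|\,dz\to0$ as $y\to0$. By dominated convergence, the left side of (5) tends to $0$ as $\delta_j\to0$ with the earlier widths fixed. It does not depend on the later widths. We can therefore choose $\delta_1,\dots,\delta_N$ in this order. ∎

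For the rest of this subsection let $M=\lceil n^{3/4}\rceil$ and $N=\lceil n^{7/4}\rceil$, and choose the widths for $\eta=1/n$. Let $\bar{\mathcal E}$ and $\bar\rho$ be the averages of $\mathcal E(A,\mu)$ and $\rho(A,\mu)$ over the source.

Let $\mathcal G$ be the $\sigma$-algebra generated by $\omega$, $J$, $V_1,\dots,V_n$ and the $Z_j$ with $j$ seen. It determines $\hat R$ and the set of hidden indices. Write $n'\le n$ for the number of seen indices. Given $\mathcal G$, the vector $\theta$ is Dirichlet with parameter sum $M+n'$. Given $\mathcal G$ and $\theta$, the unseen $Z_j$ are iid with law $\mu_\theta$. Thus
$$\mathbb E[\mu\mid\mathcal G,\theta]=\Big(1-\frac{n'}N\Big)\mu_\theta+\frac1N\sum_{j\text{ seen}}\kappa_j. \tag{6}$$

Put $G(t)=\mu(\hat R\le t)$, $\bar G(t)=\mathbb E[G(t)\mid\mathcal G,\theta]$ and $g(t)=\mu_\theta(\hat R\le t)$. By (6) we have $|\bar G-g|\le n/N$, so Jensen's inequality gives
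$$\gamma:=\mathbb E\int_0^1|g(t)-t|\,dt\le\sqrt{\bar{\mathcal E}}+n^{-3/4}. \tag{7}$$
By the law of total variance,
$$\bar{\mathcal E}\ \ge\ \underbrace{\mathbb E\int_0^1\operatorname{Var}(G(t)\mid\mathcal G,\theta)\,dt}_{\mathrm I}+\underbrace{\mathbb E\int_0^1\operatorname{Var}(\bar G(t)\mid\mathcal G)\,dt}_{\mathrm{II}}. \tag{8}$$
The first term comes from the unknown positions of the clusters, and the second from the unknown masses of the bins.

**Lemma VI.8.** *For each fixed $C>0$,*
$$\mathrm I\ge\frac{1-e^{-C}-6C\gamma-o(1)}{3n^2},$$
*where the term $o(1)$ does not depend on $A$.*

*Proof.* Put $\varphi_j(t)=\kappa_j(\hat R\le t)$. Given $\mathcal G$ and $\theta$, these variables are constant for seen $j$. For unseen $j$ they are independent, with mean $g$ and variance
$$g(1-g)-\mathbb E[\varphi_j(1-\varphi_j)\mid\mathcal G,\theta].$$
Moreover,
$$\int_0^1\varphi_j(1-\varphi_j)\,dt\le\int_0^1\big|\varphi_j(t)-\mathbb 1_{\hat R(Z_j)\le t}\big|\,dt\le\int|\hat R-\hat R(Z_j)|\,d\kappa_j.$$
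Let $N^*$ be the number of hidden indices. Keeping only these indices and using (5), we get
$$\mathrm I\ge\frac1{N^2}\,\mathbb E\Big[N^*\int_0^1g(1-g)\,dt\Big]-\frac\eta N.$$
Set $L=2N^2/n^2$. We replace $N^*$ by $\min\{N^*,CL\}$ and use $g(1-g)\ge t(1-t)-|g-t|$. This gives
$$\mathrm I\ge\frac2{n^2}\Big(\frac16\,\mathbb E\min\{N^*/L,C\}-C\gamma\Big)-\frac\eta N.$$
As $\eta/N=o(n^{-2})$, it remains to show that $N^*/L$ converges in distribution to a standard exponential variable.

Fix $y>0$ and put $m=\lceil yL\rceil$. Since $L\sim2n^{3/2}$, we have $m\le N$ for large $n$. The event $N-\tau\ge m$ says that none of the $m$ largest indices is repeated. The number $Y$ of samples carrying one of these indices is binomial with mean $nm/N\to\infty$. Hence $Y^2/(2m)\to y$ and $Y/m\to0$ in probability, and
$$\mathbb P(N-\tau\ge m)=\mathbb E\prod_{0\le i<Y}\Big(1-\frac im\Big)\to e^{-y}.$$
Finally, $|N^*-(N-\tau)|\le n=o(L)$. ∎

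**Lemma VI.9.** *There is $\bar h\in\mathcal H$ with*
$$\mathrm{II}\ge\frac{(1-n/N)^2}{6(n+M)}\,\xi(\bar h),\qquad \varrho(\bar h)\ge\bar\rho-6\gamma-O(n^{-3/4}),$$
*where the implied constant is absolute.*

*Proof.* Let $a_i(t)$ be the fraction of $B_i$ on which $\hat R\le t$. It is $\mathcal G$-measurable, and $g=\sum_i\theta_ia_i$. Put $\Theta_i=\theta_1+\dots+\theta_i$, and define $a(u,t)=a_i(t)$ for $\Theta_{i-1}\le u<\Theta_i$. By (6) and the second form of (3),
$$\mathrm{II}\ge\frac{(1-n/N)^2}{n+M}\,\mathbb E\iint(a(u,t)-g(t))^2\,du\,dt.$$

The function $a(\cdot,t)$ has mean $g(t)$ rather than $t$. We correct this by setting
$$h=\frac tg\,a\ \text{ if }g>t,\qquad h=1-\frac{1-t}{1-g}(1-a)\ \text{ if }g<t,\qquad h=a\ \text{ if }g=t.$$
Then $h\in\mathcal H$, $|h-t|\le|a-g|$ and $\int_0^1|h-a|\,du=|g-t|$. Let $\bar h=\mathbb Eh\in\mathcal H$. Jensen's inequality gives the first claim, and we also obtain
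$$\varrho(\bar h)\ge\mathbb E\varrho(a)-6\gamma.$$

It remains to compare $\mathbb E\varrho(a)$ with $\bar\rho$. Put $w(x)=(\Theta_{i-1}+\Theta_i)/2$ for $x\in B_i$. The mean of $\hat R$ on $B_i$ is $\int_0^1(1-a_i)\,dt$, and $\int(w-\frac12)\,d\mu_\theta=0$. Therefore
$$\varrho(a)=12\int(w-\tfrac12)\hat R\,d\mu_\theta.$$
The integrand is determined by $\mathcal G$ and $\theta$. By (6), replacing $\mu_\theta$ by $\mu$ changes the expectation by at most $12n/N$.

Next we replace $w$ by $F$. For $x\in B_i$,
$$|F(x)-w(x)|\le\max_k|F(k/M)-\Theta_k|+\theta_i/2.$$
Here $F(k/M)$ is the fraction of the $Z_j$ lying in the first $k$ bins. The expected uniform error of an empirical CDF of $N$ iid variables is $O(N^{-1/2})$ [16]. Also,
$$\mathbb E\sum_i\mu(B_i)\theta_i=\mathbb E\sum_i\theta_i^2=\frac2{M+1}.$$
Altogether, $|\mathbb E\varrho(a)-\bar\rho|=O(n/N+N^{-1/2}+1/M)=O(n^{-3/4})$. ∎

We can now prove the main result.

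**Proposition VI.10.** *Over all atomless sources on $\mathbb R$,*
$$\frac{1-o(1)}{3n^2}\le\mathcal E_n\le\frac1{3(n+1)(n+2)}.$$
*Moreover, as $n\to\infty$, uniformly for $0\le r\le\frac{n-1}{n+2}$,*
$$\mathcal E_n(r)=(1+o(1))\Big(\frac{\Xi(r)}{6n}+\frac1{3n^2}\Big).$$

*Proof.* Lemma VI.6 with $b=0$ gives the upper bound on $\mathcal E_n$. For $\mathcal E_n(r)$, apply that lemma with $s=r(n+2)/(n-\frac12)<1$. The fidelity is then at least $r$, and $\Xi(s)=(1+o(1))\Xi(r)$ by (2). The extra term of order $s/n^2$ is negligible, because $\Xi(s)\ge s^2/2$ and
$$\frac s{n^2}\le\frac1{2\sqrt n}\Big(\frac{s^2}n+\frac1{n^2}\Big).$$

For the lower bound, let $A$ have fidelity at least $r$ on every source. Then $\bar\rho\ge r$, and the worst-case error of $A$ is at least $\bar{\mathcal E}$. We may assume that $\bar{\mathcal E}\le\frac{\Xi(r)}{6n}+\frac1{3n^2}$, since otherwise there is nothing to prove. By (7) and Lemma VI.2,
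$$\gamma\le r\,n^{-1/2}+2n^{-3/4}.$$
Letting first $n$ and then $C$ tend to infinity in Lemma VI.8 shows that $\mathrm I\ge(1-o(1))/(3n^2)$, uniformly in $A$ and $r$. This step did not use the bound on $\bar\rho$. With $r=0$ it therefore also proves the lower bound on $\mathcal E_n$.

If $r<n^{-2/3}$, then $\Xi(r)/n\le n^{-7/3}=o(n^{-2})$, and we are done. If $r\ge n^{-2/3}$, Lemma VI.9 gives
$$\varrho(\bar h)\ge r\big(1-O(n^{-1/12})\big).$$
By Lemma VI.2 and (2), $\xi(\bar h)\ge(1-o(1))\Xi(r)$. Since $M=o(n)$ and $n=o(N)$, it follows that $\mathrm{II}\ge(1-o(1))\Xi(r)/(6n)$. Adding the two bounds in (8) completes the proof. ∎

### D. Application to Multi-dimensional Random Variables

Matching channels separately does not match their joint distribution, so we now let inputs and outputs lie in $[0,1]^d$. We write $W_p$ for the Euclidean Wasserstein distances and $\hat R_\#\mu$ for the output distribution.

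Three of our lemmas carry over with the same proofs, using cubes and the maximum norm.

- In Lemma VI.3, points are ordered by their first coordinates.
- In Lemma VI.5, labels lie in $\mathbb Z^{d+1}$, and the seed defining $H$ has $d+2$ entries.
- In Lemma VI.7, we take $M=1$, let $V$ be uniform on the cube, and let $\oplus$ be componentwise addition modulo $1$.

We also use the following standard estimate.

**Theorem VI.11** ([17], Proposition 1). *Let $\mathcal D_i$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-i}$. For distributions $P,P'$ on $[0,1]^d$ and every integer $l\ge1$,*
$$W_1(P,P')\le\sqrt d\,\Big(2^{-l}+\sum_{i=1}^l2^{1-i}\sum_{Q\in\mathcal D_i}|P(Q)-P'(Q)|\Big).$$

Let $d\ge3$ and $p\in(0,1]$. For random distributions $P,P'$, the Cauchy–Schwarz inequality and the choice $2^l\asymp p^{-1/d}$ give
$$\sup_i\sum_{Q\in\mathcal D_i}\mathbb E\big(P(Q)-P'(Q)\big)^2\le p\quad\Longrightarrow\quad\mathbb EW_1(P,P')\le C_d\,p^{1/d}. \tag{9}$$

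**Proposition VI.12.** *Let $d\ge3$, and let $\nu$ be a known target on $[0,1]^d$ with density at most $C_\nu$. Let $\mu$ range over all atomless distributions on $[0,1]^d$. All constants below depend only on $d$ and $C_\nu$.*

*(a) The minimax value of $\mathbb EW_1(\hat R_\#\mu,\nu)$ is of order $n^{-1/d}$ for deterministic procedures, and of order $n^{-2/d}$ for arbitrary procedures.*

*(b) Let $k\ge1$ be an integer and $\zeta=\sqrt{(k^d-1)/n}$. There is a procedure which satisfies, for every $\mu$,*
$$\mathbb EW_1(\hat R_\#\mu,\nu)\le C(n^{-2/d}+\zeta),\qquad \mathbb E\|X-\hat R(X)\|^2\le W_2^2(\mu,\nu)+C(1/k+\zeta).$$
*In particular, for $d\ge5$ the choice $k=\lfloor n^{(d-4)/d^2}\rfloor$ attains the optimal rate $n^{-2/d}$ with transport cost at most $W_2^2(\mu,\nu)+o(1)$, uniformly in $\mu$.*

*Proof.* We start with (b). Divide the cube into $k^d$ equal cubes $Q_a$, with centers $z_a$, masses $p_a=\mu(Q_a)$ and empirical masses $\hat p_a$. The quantity $\Lambda=\sum_a|p_a-\hat p_a|$ satisfies
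$$\mathbb E\Lambda\le\sum_a\sqrt{p_a(1-p_a)/n}\le\zeta.$$

Following [15], choose an optimal quadratic coupling $\sum_a\hat p_a\,\delta_{z_a}\otimes\nu_a$ of $\hat\mu=\sum_a\hat p_a\delta_{z_a}$ and $\nu$. Set $\nu_a=\nu$ if $\hat p_a=0$. Choose Borel maps $\Psi_a$ sending the uniform law on $[0,1)$ to $\nu_a$. These choices are measurable in the data, since $\hat p$ has finitely many possible values. Define
$$\hat R(x)=\Psi_a(H(x))\quad\text{for }x\in Q_a.$$

Given the samples, the seed average of $P=\hat R_\#\mu$ is $P'=\sum_ap_a\nu_a$. Therefore
$$\sum_{Q\in\mathcal D_i}\mathbb E\big(P(Q)-P'(Q)\big)^2=\mathbb E\sum_{Q\in\mathcal D_i}\operatorname{Cov}_\omega\big(\mathbb 1_{\hat R(X)\in Q},\mathbb 1_{\hat R(X')\in Q}\big).$$
The sum of covariances is $0$ for different labels and at most $1$ for equal labels. By Lemma VI.5 and (9), $\mathbb EW_1(P,P')\le Cn^{-2/d}$. Since $\nu=\sum_a\hat p_a\nu_a$, we also have $W_1(P',\nu)\le C\Lambda$. This proves the first bound.

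Given the samples, the expected transport cost is at most
$$\sum_ap_a\int\|z_a-y\|^2\,d\nu_a(y)+\frac Ck\le W_2^2(\hat\mu,\nu)+C\Big(\frac1k+\Lambda\Big).$$
The quadratic cost is Lipschitz on the cube, so gluing couplings gives $W_2^2(\hat\mu,\nu)\le W_2^2(\mu,\nu)+CW_1(\hat\mu,\mu)$. As $W_1(\hat\mu,\mu)\le C(1/k+\Lambda)$, part (b) follows. Its case $k=1$ is the upper bound for arbitrary procedures in (a).

For the deterministic upper bound, rank points through a Borel injection of the cube into $\mathbb R$, and send inputs of rank $j$ to a point $y_j$. The output distribution is $\sum_jD_j\delta_{y_j}$. If the $y_j$ are drawn iid from $\nu$, then (9) applies with $P'=\nu$ and $p=\mathbb E\sum_jD_j^2=2/(n+2)$. The law of the spacings does not depend on $\mu$. Hence one fixed choice of the $y_j$ achieves $Cn^{-1/d}$ for all sources.

For the lower bounds, let $\mathcal Y$ be a set of at most $m$ points and put $\varepsilon=\frac12(2C_\nu m)^{-1/d}$. The $\varepsilon$-neighborhood of $\mathcal Y$ has $\nu$-mass at most $\frac12$. Testing with the $1$-Lipschitz function $f=\min\{\operatorname{dist}(\cdot,\mathcal Y),\varepsilon\}$ gives
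$$W_1(\hat R_\#\mu,\nu)\ge\frac\varepsilon2-\int f(\hat R)\,d\mu. \tag{10}$$

For a deterministic procedure, take the source of Lemma VI.3 and $\mathcal Y=\{v(\pi,j):0\le j\le n\}$, so that $m=n+1$. The integral in (10) has expectation at most $2\sqrt d\,\eta$. Letting $\eta\to0$ gives a lower bound of order $n^{-1/d}$.

For an arbitrary procedure, take the random source of Lemma VI.7 with $N=m=8n^2$, and let $\mathcal Y=\{\hat R(Z_j):j\le N\}$. An index can fail to be hidden only if it is seen or $\tau>0$. This has probability at most $(n+\binom n2)/N\le\frac18$. By (5), the integral in (10) has expectation at most $\varepsilon/8+\sqrt d\,\eta$. Letting $\eta\to0$ gives a lower bound of order $n^{-2/d}$. ∎

## VII. Comparisons

For scalar data, the table lists the leading term of the worst-case error. Each entry is optimal for its class.

| Class of procedures | Error | Effective sample size |
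|---|---|---|
| Deterministic or nondecreasing (attained by Redistributor) | $1/(6n)$ | $n$ |
| Fidelity at least $0.9$ | $0.575/(6n)$ | $40n/23$ |
| Fidelity at least $0.7$ | $0.3/(6n)$ | $10n/3$ |
| Fidelity at least $\lambda/\sqrt n$, with $\lambda\ge0$ fixed | $(\lambda^2+4)/(12n^2)$ | $2n^2/(\lambda^2+4)$ |
| Unrestricted | $1/(3n^2)$ | $n^2/2$ |

At any fixed positive fidelity, the rate of Redistributor is therefore optimal, and only its constant can be lowered.

The situation changes for joint color distributions, where $d=3$. For a target with bounded density, every deterministic procedure has worst-case Wasserstein error of order at least $n^{-1/3}$. Letting $k$ grow slowly in Proposition VI.12(b) gives error at most $n^{-1/2+o(1)}$ with asymptotically optimal transport cost.

These comparisons concern guarantees that are uniform over all atomless sources, with the source chosen independently of the seed. The sources in our lower bounds depend on the procedure and can be extremely concentrated. The lower bounds need not persist under a prescribed bound on the source density or at a fixed numerical precision.

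## VIII. Conclusion

We determined how far the worst-case accuracy of Redistributor can be improved when the target is known and the source is an arbitrary atomless distribution. Among deterministic or nondecreasing scalar transformations, it is asymptotically optimal in Cramér–von Mises error. A random seed raises the effective sample size from $n$ to $n^2/2$, and asymptotically no further. Between these extremes, the price of fidelity is given by Chatterjee's correlation. For targets with bounded density on the unit cube in dimension five or more, the full improvement in the Wasserstein rate is compatible with asymptotically optimal transport cost.
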